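# Exact Limits of Model Selection on a Fixed Linear Kernel MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in linear kernel MDPs whose parameter has an unknown number $d^*$ of non-zero coordinates. Under an eigenvalue assumption, Ghosh, Chowdhury and Ramchandran (2021) match the $\sqrt K$ regret of an oracle over $K$ episodes, up to an instance-dependent cost. We determine how far such a guarantee can be improved when states are countable and actions finite. Along widely separated horizons $K_1<K_2<\cdots$, the largest regret that one MDP can force at all of them is
$$\sqrt{K_m}\;2^{-(1+o(1))\,m/(d^*-1)},$$
with this exact constant. The largest regret that it can force at every horizon is $\sqrt K\,2^{-\Theta(\sqrt{\log K/d^*})}$. The lower bounds hold with two actions and a known support, even when every policy explores. The upper bounds require no knowledge of the support and no eigenvalue, separability or gap assumption. With a continuum of actions, one MDP can force regret $\Omega(\sqrt K)$ at every horizon.

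## 1 INTRODUCTION

In a linear kernel Markov decision process (MDP), the transition kernel is a linear combination of $d$ known feature functions with an unknown coefficient vector $\theta^*$. If only $d^*$ coefficients are non-zero, the regret should depend on $d^*$ rather than on $d$. Under an eigenvalue assumption, Ghosh et al. (2021, Theorem 2) obtain the bound
$$\tilde{\mathcal O}\Big(Hk_0\gamma^{-5.18}+b\,dH^2K^{1/4}+b\,d^*H^2\sqrt K\Big)$$
over $K$ episodes of length $H$. Here $b$ bounds $\|\theta^*\|$, $\gamma$ is the smallest non-zero magnitude in $\theta^*$, and $k_0$ is an initial phase length. The first two terms are the cost of model selection. They are minor when the MDP is held fixed and $K$ grows.

The third term is regarded as the cost of learning. But the minimax lower bounds that support this view choose a different MDP for each $K$, so they do not apply in the regime that makes the first two terms minor. We ask what regret a single MDP can force, and whether a learner can reach that limit without knowing the support. Throughout, a *horizon* means a number of episodes.

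**Outline and Contributions:** Section 2 constructs families in which one MDP is hard at many horizons, losing a factor $2^{-1/(d^*-1)}$ for each additional horizon. Section 3 gives an algorithm, *Select and Halve* (`SEL-HALVE`), which shows that this loss is unavoidable in every family with finitely many actions. It combines two ideas. First, we cover the parameter set by countably many classes in which an optimal policy measures every direction that affects its own value. Model selection among these classes replaces the eigenvalue assumption. Second, we plan with the plausible model near which the value gradients vary the most. Each costly epoch then halves a volume in dimension at most $d^*-1$.

### 1.1 Related Work

**Model Selection and Function Approximation:** Linear kernel MDPs were studied by Ayoub et al. (2020). Zhou et al. (2021) give nearly matching minimax bounds of order $\sqrt K$, and He et al. (2021) obtain logarithmic regret under a positive gap. Eigenvalue conditions for model selection appear in Foster et al. (2019) and Chatterji et al. (2020). The impossibility results of Marinov and Zimmert (2021) and Zhu and Nowak (2022) concern bounds that are uniform over instances, which ours are not.

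**Rates on a Fixed Instance:** The closest results concern statistical learning. Luedtke and Chambaz (2017) show that policy learning over a Donsker class beats the square-root rate on each fixed distribution. Hanneke and Moran (2026) characterize the classification problems in which that rate can be beaten, but by no prescribed factor. Their lower bounds hold at infinitely many sample sizes. Like them, and like Antos and Lugosi (1998) and Kleinberg and Slivkins (2010), we use an infinite tree of alternatives. To our knowledge, the exact cost per horizon and its attainment without an exploration assumption are new.

Our planning rule descends from the halving algorithm (Littlestone, 1988). The volume of a thickened convex body is the potential used for contextual search by Liu et al. (2021). Selecting the first unrejected class is identification by enumeration (Gold, 1967).

### 1.2 Preliminaries

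**Notation:** Logarithms are to base 2 and $[d]=\{1,\dots,d\}$. For $D\subseteq[d]$, $\mathbb R^D$ is the space of vectors supported in $D$. We write $n=d^*-1$.

**Linear Kernel MDPs:** The state space $\mathcal S$ is countable. The action space $\mathcal A$ is finite, except in Proposition 1. The initial state $s_1$, the reward $r:\mathcal S\times\mathcal A\to[0,1]$ and the features $\phi(s,a,s')\in\mathbb R^d$ are known. We use the normalization of Ghosh et al. (2021): the vector $\phi_V(s,a)=\sum_{s'}\phi(s,a,s')V(s')$ has norm at most 1 for every $V:\mathcal S\to[0,H]$.

Let $P_\theta(s'|s,a)=\langle\phi(s,a,s'),\theta\rangle$. Let $\Theta$ be the compact set of $\theta$ with $\|\theta\|\le b$ for which $P_\theta$ is a transition kernel. We call these known data a *family*.

**Regret:** Write $J_\pi(\theta)$ for the value of policy $\pi$ at $s_1$ under $P_\theta$, and $J^*(\theta)=\max_\pi J_\pi(\theta)$. In episode $k$, an algorithm picks a deterministic Markov policy $\pi^k$, possibly at random, and observes its trajectory. The expected regret is
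$$R(K)=\mathbb E\sum_{k=1}^K\big[J^*(\theta^*)-J_{\pi^k}(\theta^*)\big].$$

A *horizon sequence* is $K_m=2^{t_m}$, where the $t_m$ are positive integers and $t_{m+1}\ge t_m+4$. It is *widely separated* if also $(t_{m+1}-t_m)/m\to\infty$ and $\log t_m=o(m)$. An example is $t_m=m^3$.

## 2 LOWER BOUNDS

In this section the family is fixed before the algorithm, and one parameter serves for all horizons.

**Theorem 1 (Regret forced by one MDP).** *Let $H\ge3$ and $d\ge d^*\ge2$.*

*(a) For every horizon sequence there is a two-action family in which, for every algorithm, some $\theta^*$ with support $[d^*]$ satisfies*
$$R(K_m)\ \ge\ \frac{H-2}{240\,d^*m^2}\;2^{-m/n}\sqrt{K_m}\qquad\text{for all }m\ge1.$$

*(b) There is a two-action family in which, for every algorithm, some $\theta^*$ with support $[d^*]$ satisfies*
$$R(K)\ \ge\ \frac{H-2}{2000\,(d^*)^2\log K}\;\sqrt K\;2^{-2\sqrt{(\log K)/n}}\qquad\text{for all }K\ge32.$$

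*Proof idea.* The parameter encodes a sequence of signs, and the $m$-th sign cannot be learned in $K_m$ episodes. It determines the better action at a state indexed by the earlier signs of the same coordinate. Spreading the signs over $n$ coordinates leaves only about $2^{m/n}$ such states. Appendix A contains the proofs for this section.

**Remark 1 (The eigenvalue assumption).** As printed, Assumption 2 of Ghosh et al. (2021) covers $V\equiv0$, so it cannot hold literally. Its purpose is to make the regression design grow linearly in every direction. Our families have this property under every policy:
$$\mathbb E\big[\phi_V(s_2,a_2)\phi_V(s_2,a_2)^\top\big]\succeq I/(72d^2),$$
where $V$ is the step-3 optimal value function of any model in the family.

With a continuum of actions and no eigenvalue assumption, the loss per horizon disappears.

**Proposition 1 (Infinitely many actions).** *There are a constant $c>0$ and a family with $\mathcal A=[0,1]$, three states, $H=2$ and $d=3$ in which, for every algorithm, some $\theta^*$ satisfies $R(K)\ge c\sqrt K$ for all $K\ge1$.*

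## 3 MATCHING UPPER BOUNDS

We now fix an arbitrary family with finitely many actions.

### 3.1 Algorithm: Select and Halve (`SEL-HALVE`)

**The Model Classes:** Let $q^\pi_\theta$ be the vector indexed by pairs $(s,a)$ and triples $(s,a,s')$ that gives the expected fraction of the $H$ steps at which each occurs. Let $\bar\pi$ play a uniformly random action sequence. For a finite set $F$ of triples and an integer $j\ge1$, say that $(F,j)$ *certifies* $(\pi,\theta)$ if:

- $q^\pi_\theta(s,a)\ge1/j$ for every $(s,a,s')\in F$;
- $\phi(s,a,s')\in\operatorname{span}\phi(F)$ for all $s'$ whenever $q^\pi_\theta(s,a)>0$.

The class $\mathcal C(F_0,F,j)$ consists of those $\theta\in\Theta$ for which $(F_0,j)$ certifies $(\bar\pi,\theta)$ and $(F,j)$ certifies $(\pi,\theta)$ for some $\pi$ with $J_\pi(\theta)=J^*(\theta)$. Within each class, fix one such policy $\pi_\theta$ for each member.

These countably many classes are compact and cover $\Theta$ (Appendix B.1). Fix an enumeration of them. Also order the sets $D\subseteq[d]$ by increasing size, breaking ties in a fixed way.

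**Our Approach:** Suppose that we have selected a support $D$ and a class $\mathcal C=\mathcal C(F_0,F,j)$. Put $X=\mathcal C\cap\mathbb R^D$ and $\nu=\max\{|D|-1,1\}$.

Restrict the features to the coordinates in $D$. Let $Q_0$ and $Q$ be the orthogonal projections of $\mathbb R^D$ onto the spans of $\phi(F_0)$ and $\phi(F)$. Random play measures $Q_0\theta$, while the policies $\pi_\theta$ measure $Q\theta$. Define
$$E=\operatorname{span}\{Q(\theta-\theta'):\theta,\theta'\in X\}.$$
Since probabilities sum to one, $X$ lies in an affine hyperplane of $\mathbb R^D$. Hence $\dim E\le\nu$.

Each $J_\pi$ extends to a polynomial on $\mathbb R^d$ (Appendix B.1). Let $g_\theta$ be the orthogonal projection of $\nabla J_{\pi_\theta}(Q_0\theta)$ onto $E$. For real $k$, set
$$N_k(\theta)=\big\{\vartheta\in X:\ \|Q(\vartheta-\theta)\|\le2^{-k/2},\ \|Q_0(\vartheta-\theta)\|\le2^{-k/8}\big\},$$
and let $G_k(\theta)$ be the closed convex hull of $\{g_\vartheta:\vartheta\in N_k(\theta)\}$.

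The algorithm takes as input a *schedule*. For each $\nu$, this is a non-negative, non-decreasing sequence $x_i=x_i(\nu)$ such that $x_i\to\infty$, $x_i=o(i)$, and $x_{i+1}-x_i\le1/2$ for large $i$. With $\mathbb B$ the unit ball of $E$, write
$$\operatorname{vol}_i(G)=\operatorname{vol}_E\big(G+2^{-x_i}\mathbb B\big),\qquad i^+=i+2x_i,\qquad i^-=i-9\log i.$$
In dimension zero, all these volumes equal 1.

> **Algorithm 1: `SEL-HALVE`**
>
> For epochs $i=1,2,\dots$:
>
> 1. Play $\bar\pi$ for $\lceil2^{i/4}\rceil$ episodes and record the empirical frequencies $\bar q_i$. Set $\bar{\mathcal B}_i=\{\theta\in\Theta:\|q_\theta^{\bar\pi}-\bar q_i\|_\infty\le i2^{-i/8}\}$. If this set is empty, choose any $\pi^{(i)}$ and go to step 5.
> 2. Select the first $D$ for which $\bar{\mathcal B}_i\cap\mathbb R^D\neq\emptyset$. Then select the first class $\mathcal C$ that meets this intersection.
> 3. Set $\mathcal B_i=\{\theta\in X\cap\bar{\mathcal B}_i:\|q_\theta^{\pi^{(i-1)}}-\hat q_{i-1}\|_\infty\le i2^{-i/2}\}$. If $i=1$ or this set is empty, use $\mathcal B_i=X\cap\bar{\mathcal B}_i$.
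> 4. Choose $\theta_i\in\mathcal B_i$ maximizing $\operatorname{vol}_i(G_{i^+}(\theta))$ to within a factor $1+1/i$. Set $\pi^{(i)}=\pi_{\theta_i}$.
> 5. Play $\pi^{(i)}$ for $2^i$ episodes and record the empirical frequencies $\hat q_i$.

There are only countably many finite histories, so these choices raise no measurability issue.

### 3.2 Analysis of `SEL-HALVE`

Here and in Appendix B, asymptotic notation and the word "large" may depend on the family, the schedule and $\theta^*$. They never depend on the data.

**Lemma 1 (Model selection).** *There are a pair $(D,\mathcal C)$ with $|D|\le\|\theta^*\|_0$, and a point $\theta^\circ\in X$ with the same trajectory law as $\theta^*$ under every policy, such that the following holds. For large $i$, on an event $\mathcal E_i$ of probability at least $1-2^{-i}$, epoch $i$ selects $(D,\mathcal C)$, we have $\theta^\circ\in\mathcal B_i$, and, uniformly over $\theta\in\mathcal B_i$,*
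$$\|Q_0(\theta-\theta^\circ)\|=\mathcal O(i2^{-i/8}),\qquad\|Q(\theta-\theta^\circ)\|=\mathcal O(i2^{-i/2}).$$

Replacing $\theta^*$ by $\theta^\circ$ changes neither the law of the run nor the regret. From now on we assume $\theta^*=\theta^\circ$, and all objects refer to this pair $(D,\mathcal C)$. Call epoch $i$ *hard* if
$$\operatorname{vol}_i\big(G_{i^+}(\theta^*)\big)\le\Big(\frac12+\frac1{\sqrt i}\Big)\operatorname{vol}_i\big(G_{i^-}(\theta^*)\big).$$
The set of hard epochs is deterministic. Let $\ell_i=J^*(\theta^*)-J_{\pi^{(i)}}(\theta^*)$.

**Lemma 2 (Halving).** *For large $i$, on $\mathcal E_i$, we have $\ell_i=\mathcal O(i2^{-i/2})$. If in addition $i$ is not hard, then $\ell_i\le i^2\,2^{-x_i-i/2}$.*

*Proof idea.* A hyperplane almost separates the gradients near $\theta_i$ from those near $\theta^*$. If the loss is large, the overlap is negligible, so the two bodies must share the available volume. The algorithm chose the larger body, which leaves about half at most for the true one.

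**Regret Bound:** The volume can be halved only about $\nu x_i$ times by epoch $i$. This gives our upper bound.

**Theorem 2 (Cumulative regret of `SEL-HALVE`).** *Fix a family with finitely many actions. In each part below, one schedule works for all $d^*\ge2$ and all $\theta^*\in\Theta$ with $\|\theta^*\|_0\le d^*$.*

*(a) For every widely separated horizon sequence there is a schedule such that*
$$\liminf_{m\to\infty}\big(R(K_m)/\sqrt{K_m}\big)^{1/m}\le2^{-1/n}.$$

*(b) For every $\lambda>0$ there is a schedule such that*
$$R(2^t)\le2^{t/2}\,2^{-\lambda\sqrt{t/n}}$$
*for all positive integers $t$ outside a set of upper density at most $4\lambda^2$.*

*In both cases $R(K)=\mathcal O(\sqrt K\log K)$ over all horizons.*

Theorems 1(a) and 2(a) together give the exact limit.

**Corollary 1.** *Let $H\ge3$ and $d\ge d^*\ge2$. For every widely separated horizon sequence,*
$$\sup_{\text{finite-action families}}\ \inf_{\text{algorithms}}\ \sup_{\|\theta^*\|_0\le d^*}\ \liminf_{m\to\infty}\Big(\frac{R(K_m)}{\sqrt{K_m}}\Big)^{1/m}=2^{-1/(d^*-1)}.$$
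*The value is unchanged if the algorithm is told the support of $\theta^*$.*

**Remark 2 (All horizons).** Consider the curves $\sqrt K\,2^{-\lambda\sqrt{(\log K)/n}}$. In a suitable family, one MDP can force such a curve at all large $K$ if $\lambda>2$. In no finite-action family is this possible if $\lambda<1/2$. We do not determine the critical constant within $[1/2,2]$.

**Remark 3 (Dependence on the instance).** The time needed to select the class depends on the instance, and we give no uniform bound on it. We also make no claim of computational efficiency.

# Appendix

## A DETAILS FOR SECTION 2

We use a standard change of measure. Suppose two MDPs differ in only one Bernoulli transition per episode, with success probabilities $p_k$ and $p_k'$ in episode $k$. By the chain rule, the divergence (in nats) between the laws of the first $K$ policies and trajectories satisfies
$$\mathrm{KL}\le\mathbb E\sum_{k\le K}\frac{(p_k-p_k')^2}{p_k'(1-p_k')},\tag{1}$$
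where the expectation is under the first MDP. By Pinsker's inequality, the two expectations of any $[0,1]$-valued statistic differ by at most $\sqrt{\mathrm{KL}/2}$.

### A.1 The Hard Family

**Parameters.** Let $\varepsilon_m=1/(10d^*\sqrt{K_m})$, so that $\varepsilon_{m+1}\le\varepsilon_m/4$. Let $\kappa(m)\in[n]$ be congruent to $m$ modulo $n$. For a finite or infinite sign sequence $\omega$, define
$$w_l(\omega)=\frac1{d^*}+\sum_{m:\,\kappa(m)=l}\omega_m\varepsilon_m\quad(l\le n),\qquad w_{d^*}(\omega)=1-\sum_{l\le n}w_l(\omega),$$
and $w_l(\omega)=0$ for $l>d^*$. Since $\sum_m\varepsilon_m<1/(2d^*)$, this is a probability vector whose first $d^*$ entries lie in $[1/(2d^*),3/4]$.

**States.** There are an initial state, an absorbing goal, an absorbing sink, probe states $z_1,\dots,z_d$, and decision states $(m,y)$. At level $m\ge1$, the label $y$ ranges over the possible values of $w_{\kappa(m)}(\omega_1,\dots,\omega_{m-1})$. There are at most $2^{\lfloor(m-1)/n\rfloor}\le2^{m/n}$ such values. The actions are $\pm1$. The reward is 1 at the goal and 0 elsewhere.

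**Transitions.** From $s_1$, either action leads to each probe with probability $1/(2d)$. With probability $1/(2m(m+1))$, it leads to a uniformly random decision state of level $m$. For a probability vector $w$, set
$$P^w(\text{goal}\mid z_l,a)=\frac{1+w_l}2,\qquad P^w(\text{goal}\mid(m,y),a)=\frac{1+a\,(w_{\kappa(m)}-y)}2.$$
The remaining probability goes to the sink.

The kernel is affine in $w$, so $P^w=\sum_lw_lP^{e_l}$. Take $\phi_l=P^{e_l}/(H\sqrt d)$, $\theta=H\sqrt d\,w$ and $b=H\sqrt d$. Then $\|\phi_V\|\le1$ as required.

For Remark 1, note that every step-3 value function equals $H-2$ at the goal and 0 at the sink. Hence $\phi_V(z_l,a)=\frac{H-2}{2H\sqrt d}(\mathbf 1+e_l)$. The claim follows from $\sum_l(\mathbf 1+e_l)(\mathbf 1+e_l)^\top\succeq I$ and $(H-2)/H\ge1/3$.

### A.2 Proof of Theorem 1

**Part (a).** Fix an algorithm. We choose the signs recursively. Given $\omega_{<m}$, let $y_m=w_{\kappa(m)}(\omega_{<m})$, and run the algorithm with weights $w(\omega_{<m})$. In expectation, at least half of the policies $\pi^1,\dots,\pi^{K_m}$ prescribe one particular action at step 2 in state $(m,y_m)$. Let $\omega_m$ be the opposite action. The true weights are $w=w(\omega)$ for the resulting infinite sequence.

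We have $\|w-w(\omega_{<m})\|_\infty\le\frac43\varepsilon_m$. Only the second transition of an episode depends on the weights. Its success probabilities under these two vectors lie in $[1/8,7/8]$ and differ by at most $\frac23\varepsilon_m$. By (1),
$$\mathrm{KL}\le5K_m\varepsilon_m^2\le1/80.$$
So under $w$, an expected fraction of at least $1/4$ of the first $K_m$ policies prescribe $-\omega_m$ at $(m,y_m)$.

This state is reached with probability at least $2^{-m/n}/(4m^2)$. Moreover,
$$\omega_m\big(w_{\kappa(m)}-y_m\big)\ge\varepsilon_m-\sum_{l>m}\varepsilon_l\ge\tfrac23\varepsilon_m,$$
so playing $-\omega_m$ there loses at least $\frac23(H-2)\varepsilon_m$. Losses at other states are non-negative. Therefore
$$R(K_m)\ge\frac{K_m}4\cdot\frac{2^{-m/n}}{4m^2}\cdot\frac23(H-2)\varepsilon_m=\frac{H-2}{240\,d^*m^2}\,2^{-m/n}\sqrt{K_m}.$$

**Part (b).** Apply part (a) with $t_m=\lceil m^2/n\rceil+4m$, so that $K_1=32$. If $K_m\le K<K_{m+1}$, then
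$$m\le\sqrt{n\log K},\qquad\sqrt{K_m}\ge\sqrt K\,2^{-m/n-3}.$$
Since $R$ is non-decreasing,
$$R(K)\ge\frac{H-2}{1920\,d^*m^2}\,2^{-2m/n}\sqrt K.$$
Substituting the bound on $m$ proves the claim. ∎

### A.3 Proof of Proposition 1

We use the circular geometry of Rusmevichientong and Tsitsiklis (2010). From $s_1$, action $a\in[0,1]$ reaches the goal with probability $\frac12+\frac14\cos(a-\alpha)$, and the sink otherwise. Here $\alpha\in[0,1]$ is unknown. The kernel is linear in $(1,\cos\alpha,\sin\alpha)$, and rescaling gives the required normalization.

Let $S_\alpha(K)=\mathbb E_\alpha\sum_{k\le K}(a_k-\alpha)^2$, where $a_k$ is the first action of episode $k$. Then $R(K)\ge S_\alpha(K)/10$.

Take $K=81^m$ and an interval of length $\delta=3^{-m-1}$ in $[0,1]$. Suppose that $\alpha$ and $\alpha'$ lie in its two closed end thirds, and that $S_\alpha(K)$ and $S_{\alpha'}(K)$ are both at most $K\delta^2/144$. Consider the fraction of actions at distance less than $\delta/6$ from $\alpha$. By Markov's inequality, its expectation is at least $3/4$ under $\alpha$ and at most $1/4$ under $\alpha'$.

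On the other hand, the success probabilities differ by at most $\frac\delta4(|a-\alpha|+\delta)$. So (1) gives
$$\mathrm{KL}\le\delta^2\big(S_\alpha(K)+K\delta^2\big)\le2/81,$$
which contradicts Pinsker's inequality.

Thus $S_\alpha(K)>K\delta^2/144=\sqrt K/1296$ throughout one of the end thirds. Start from $[1/3,2/3]$ at $m=0$ and pass repeatedly to such a third. The point common to these intervals satisfies the bound for every $m$. Monotonicity of $R$ extends it to all $K$ at the cost of a factor 9. ∎

## B DETAILS FOR SECTION 3

### B.1 Properties of the Model Classes

**Smoothness.** The normalization implies $\sum_{s'}|\phi_l(s,a,s')|\le2/H$ for each coordinate $l$. Summing over trajectories therefore defines $J_\pi(\theta)$ and each entry of $q^\pi_\theta$ as polynomials on $\mathbb R^d$. Their degrees are at most $H$ and their coefficients are uniformly bounded. Let $L$ bound all their gradients and Hessians on the ball of radius $3b$.

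**Locality.** Let $\theta\in\Theta$ and $\theta'\in\mathbb R^d$. Suppose that $P_{\theta'}(\cdot|s,a)=P_\theta(\cdot|s,a)$ whenever $q^\pi_\theta(s,a)>0$. Induction on the step shows that every trajectory of $\pi$ has the same weight under both parameters. In particular,
$$J_\pi(\theta')=J_\pi(\theta),\qquad q^\pi_{\theta'}=q^\pi_\theta.\tag{2}$$

**Covering and compactness.** Every $(\pi,\theta)$ has a certificate: choose a basis among the features of the visited pairs, and take $j$ large. Hence the classes cover $\Theta$.

The policy space $\mathcal A^{[H]\times\mathcal S}$ is compact in the product topology. For fixed $\theta\in\Theta$, trajectory probabilities under any policy are at most $|\mathcal A|^H$ times those under $\bar\pi$. By dominated convergence, $J_\pi(\theta)$ and each entry of $q^\pi_\theta$ are continuous in $\pi$. They are uniformly Lipschitz in $\theta$, so they are jointly continuous.

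Optimality is thus a closed condition on $(\pi,\theta)$. So is certification, because its second requirement says that $q_\theta^\pi$ vanishes on a fixed set of pairs. Each class is therefore the projection of a compact set.

### B.2 Model Selection (Proof of Lemma 1)

**Concentration.** The frequency vector of one episode is non-negative and has Euclidean norm at most $\sqrt2$. The mean $\hat q$ of $N$ independent episodes therefore satisfies $\mathbb E\|\hat q-q\|_2\le\sqrt{2/N}$. Changing one episode moves $\hat q$ by at most $2/N$, so McDiarmid's inequality gives
$$\mathbb P\Big(\|\hat q-q\|_\infty>(\sqrt2+t)/\sqrt N\Big)\le e^{-t^2/2}.$$
Let $\mathcal E_i$ be the event that $\theta^*\in\bar{\mathcal B}_{i-1}\cap\bar{\mathcal B}_i$ and $\|q_{\theta^*}^{\pi^{(i-1)}}-\hat q_{i-1}\|_\infty\le i2^{-i/2}$. Applying the bound conditionally on the past gives $\mathbb P(\mathcal E_i^c)\le2^{-i}$ for large $i$.

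**Selection.** Since $q^\pi_\theta(s,a,s')=q^\pi_\theta(s,a)P_\theta(s'|s,a)$, all $\theta,\theta'\in\Theta$ satisfy
$$q^\pi_\theta(s,a)\,\big|\langle\phi(s,a,s'),\theta-\theta'\rangle\big|\le2\|q^\pi_\theta-q^\pi_{\theta'}\|_\infty.\tag{3}$$
Let $f(\theta)=\|q^{\bar\pi}_\theta-q^{\bar\pi}_{\theta^*}\|_\infty$, a continuous function, and let $\Theta^*$ be its zero set in $\Theta$. Every pair visited by some policy is visited by $\bar\pi$. By (3) and locality, all members of $\Theta^*$ have the same trajectory laws.

Let $D$ be the first support with $\Theta^*\cap\mathbb R^D\ne\emptyset$. Let $\mathcal C$ be the first class meeting this intersection, and let $\theta^\circ$ be a common point.

Consider the sets $\Theta\cap\mathbb R^{D'}$ for earlier supports $D'$, and $\mathcal C'\cap\mathbb R^D$ for earlier classes $\mathcal C'$. These finitely many compact sets miss $\Theta^*$, so $f$ is bounded away from zero on their union. On $\mathcal E_i$,
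$$\Theta^*\subseteq\bar{\mathcal B}_i\subseteq\{f\le2i2^{-i/8}\},$$
and likewise for $i-1$. Hence, for large $i$, both epochs select $(D,\mathcal C)$. Also $\theta^\circ$ passes the test in step 3 of epoch $i$, so the fallback is not used and $\theta^\circ\in\mathcal B_i$.

**Accuracy.** Apply (3) at $\theta^\circ$ with the policy $\bar\pi$ and the triples in $F_0$. Their pairs have frequency at least $1/j$, and their restricted features span the range of $Q_0$. This gives $\|Q_0(\theta-\theta^\circ)\|=\mathcal O(i2^{-i/8})$ for every $\theta\in\mathcal B_i$, and also for $\theta=\theta_{i-1}$.

By (2), $q^\pi_\theta=q^\pi_{Q_0\theta}$ for all $\theta\in X$ and all $\pi$. So, for large $i$ and $(s,a,s')\in F$,
$$q^{\pi^{(i-1)}}_{\theta^\circ}(s,a)\ge\frac1j-L\|Q_0(\theta_{i-1}-\theta^\circ)\|\ge\frac1{2j}.$$
Apply (3) again, now with $\pi^{(i-1)}$ and the triples in $F$. The test in step 3 gives $\|Q(\theta-\theta^\circ)\|=\mathcal O(i2^{-i/2})$ on $\mathcal B_i$. ∎

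### B.3 Halving (Proof of Lemma 2)

We first need a linearization in which the poorly measured directions are never squared.

**Lemma 3.** *For all $\theta,\theta'\in X$,*
$$\big|J_{\pi_\theta}(\theta')-J^*(\theta)-\langle g_\theta,Q(\theta'-\theta)\rangle\big|\le L\,\|Q_0(\theta'-\theta)\|\,\|Q(\theta'-\theta)\|.$$

*Proof.* The pairs in $F$ are visited by $\bar\pi$, so the range of $Q$ lies in that of $Q_0$. Thus $p=Q(\theta'-\theta)$ and $v=(Q_0-Q)(\theta'-\theta)$ are orthogonal, and $Q(Q_0\theta+v)=Q\theta$. The two certificates and (2) give
$$J_{\pi_\theta}(\theta')=J_{\pi_\theta}(Q_0\theta+v+p),\qquad J^*(\theta)=J_{\pi_\theta}(Q_0\theta+v).$$
The difference of these values is $\int_0^1\langle\nabla J_{\pi_\theta}(Q_0\theta+v+tp),p\rangle\,dt$. The claim follows from the Hessian bound, because $\|v+tp\|\le\|v+p\|$ and $p\in E$. ∎

Now work on $\mathcal E_i$, and write
$$u=2^{-x_i},\qquad\delta=i2^{-i/2},\qquad p=Q(\theta_i-\theta^*).$$
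Take any $\vartheta\in N_{i^+}(\theta^*)$ and $\vartheta'\in N_{i^+}(\theta_i)$. By Lemma 1 and $x_i=o(i)$,
$$\|p\|=\mathcal O(\delta),\qquad\|Q(\vartheta'-\vartheta)-p\|\le2u\delta,\qquad\|Q_0(\vartheta'-\vartheta)\|=\mathcal O(u).$$
Apply Lemma 3 in both directions and add. Since all gradients have norm at most $L$,
$$\langle g_{\vartheta'}-g_\vartheta,p\rangle=\big[J^*(\vartheta)-J_{\pi_{\vartheta'}}(\vartheta)\big]+\big[J^*(\vartheta')-J_{\pi_\vartheta}(\vartheta')\big]+\mathcal O(u\delta).\tag{4}$$
Both brackets are non-negative. Taking $\vartheta=\theta^*$ and $\vartheta'=\theta_i$ gives
$$\ell_i\le\langle g_{\theta_i}-g_{\theta^*},p\rangle+\mathcal O(u\delta)=\mathcal O(\delta),\tag{5}$$
which is the first claim.

For the second claim, suppose that $\ell_i>iu\delta$. We show that $i$ is hard. Define
$$A=G_{i^+}(\theta^*)+u\mathbb B,\qquad A'=G_{i^+}(\theta_i)+u\mathbb B,\qquad\Gamma=G_{i^-}(\theta^*)+u\mathbb B.$$
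The radii defining $N_{i^-}(\theta^*)$ are $i^{9/2}2^{-i/2}$ and $i^{9/8}2^{-i/8}$. So Lemma 1 gives $A\cup A'\subseteq\Gamma$ for large $i$.

By (5), the functional $\langle\cdot,p\rangle$ ranges over an interval of length at least $iu\delta/2$ on $\Gamma$. By (4) and $u\|p\|=\mathcal O(u\delta)$,
$$\sup_{g\in A}\langle g,p\rangle\le\inf_{g\in A'}\langle g,p\rangle+\mathcal O(u\delta).$$
Hence $A\cap A'$ lies in a slab whose width is an $\mathcal O(1/i)$ fraction of the width $W$ of $\Gamma$ in direction $p$.

Every section of $\Gamma$ orthogonal to $p$ has area at most $\nu\operatorname{vol}(\Gamma)/W$. Indeed, $\Gamma$ contains the two cones joining that section to its extreme points in directions $\pm p$. Integrating over the slab gives
$$\operatorname{vol}(A)+\operatorname{vol}(A')\le\big(1+\mathcal O(1/i)\big)\operatorname{vol}(\Gamma).$$
Since $\theta^*\in\mathcal B_i$, step 4 gives $\operatorname{vol}(A)\le(1+1/i)\operatorname{vol}(A')$. Therefore $\operatorname{vol}(A)\le(\frac12+\mathcal O(1/i))\operatorname{vol}(\Gamma)$, and $i$ is hard if it is large. ∎

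### B.4 Regret Bound (Proof of Theorem 2)

**Lemma 4 (Number of hard epochs).** *If $i_1<\dots<i_N\le I$ are hard and $i_l^+\le i_{l+1}^-$ for all $l<N$, then*
$$N-6\sqrt N\le\nu\big(x_I+\log(L+1)\big).$$

*Proof.* The bodies $G_k(\theta^*)$ shrink with $k$, and the thickening shrinks with $i$. Hence
$$\operatorname{vol}_{i_{l+1}}\big(G_{i_{l+1}^-}(\theta^*)\big)\le\operatorname{vol}_{i_l}\big(G_{i_l^+}(\theta^*)\big).$$
The first thickened body lies in $(L+1)\mathbb B$, and the last contains a ball of radius $2^{-x_I}$. Chaining the hardness inequalities and using $i_l\ge l$ gives
$$\Big(\frac{2^{-x_I}}{L+1}\Big)^{\dim E}\le\prod_{l=1}^N\Big(\frac12+\frac1{\sqrt l}\Big)\le2^{-N}e^{4\sqrt N}.$$
Take logarithms and use $\dim E\le\nu$. ∎

The first $2^t$ episodes belong to epochs $1,\dots,t$. Random play and the events $\mathcal E_i^c$ contribute $\mathcal O(2^{t/4})$ to their expected regret. The first claim of Lemma 2 therefore gives $R(2^t)=\mathcal O(t2^{t/2})$, and so $R(K)=\mathcal O(\sqrt K\log K)$.

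Call $t$ *bad* if $[t-2x_t,t]$ contains a hard epoch. Suppose that $t$ is large and not bad. Epochs before this interval contribute $\mathcal O(t2^{t/2-x_t})$. On $\mathcal E_i$, step 5 of each epoch $i$ in the interval contributes at most
$$i^22^{i/2-x_i}\le t^22^{t/2-x_t},$$
because the increments of the schedule are eventually at most $1/2$. Thus
$$R(2^t)=\mathcal O\big(t^3\,2^{t/2-x_t}\big)\qquad\text{whenever }t\text{ is not bad}.\tag{6}$$
In both parts below we use $\nu\le n$, which follows from Lemma 1.

**Part (a).** Set $x_{t_m}=(m-m^{2/3})/\nu$, interpolate linearly, and put $x_i=0$ for $i<t_1$. This is a schedule.

Suppose that $t_m$ is bad for every $m\ge m_0$, and choose a hard epoch $i_m\in[t_m-2x_{t_m},t_m]$. After increasing $m_0$, wide separation gives
$$i_m^+\le t_m+2m\le t_{m+1}-2(m+1)-9\log t_{m+1}\le i_{m+1}^-.$$
Lemma 4, applied to $i_{m_0},\dots,i_M$ with $I=t_M$, then gives
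$$M-6\sqrt M\le M-M^{2/3}+\mathcal O(1),$$
which is false for large $M$. So infinitely many $t_m$ are not bad. For these, (6) and $\log t_m=o(m)$ give
$$R(K_m)/\sqrt{K_m}\le2^{-(1-o(1))m/\nu}\le2^{-(1-o(1))m/n}.$$

**Part (b).** Set $x_i=\lambda\sqrt{i/\nu}+4\log i$. By (6), the claimed inequality holds at every large $t$ that is not bad. It remains to count the bad $t\le I$.

Select hard epochs up to $I$ greedily. Start with the first, and let $i_{l+1}$ be the first hard epoch at or after $i_l+2x_I+9\log I$. By Lemma 4, at most $(1+o(1))\nu x_I$ epochs are selected.

Every bad $t\le I$ lies in one of the intervals $[i_l,\ i_l+4x_I+9\log I]$. The number of such $t$ is therefore at most
$$(4+o(1))\,\nu x_I^2=(4\lambda^2+o(1))\,I.\qquad∎$$
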